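# Neural vs. Matrix-Factorization Collaborative Filtering: the Sharp Generalization Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2021) compare neural collaborative filtering (NCF) with matrix-factorization collaborative filtering (MCF), and infer from their transductive generalization theorem that MCF learns faster. We determine the worst-case test error of both max-margin solutions up to logarithmic factors. Suppose there are $M$ users, $N\ge M$ items and $n$ training pairs, and the labels have margin complexity at most $\kappa$. The rate for MCF is $(\kappa^2N+\kappa^{4/3}MN^{1/3})/n$, where the earlier theorem gives $\kappa M^{1/2}N/n$. The rate for NCF is $\kappa^2N/n$, which no learner can improve. Hence MCF is optimal when $M\le(\kappa N)^{2/3}$, and falls behind NCF above this threshold. The upper bounds hold for every dataset in the transductive setting and every sampling distribution in the inductive setting.

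## 1. Introduction

A collaborative filtering model scores a user and an item by combining their embeddings. MCF uses the dot product, and NCF uses a feed-forward network (He et al., 2017). After Rendle et al. (2020) found that the dot product often wins in experiments, Xu et al. (2021) studied the comparison theoretically. They associate a max-margin problem with each model (their Theorem 2), and then bound the test error of norm-constrained predictors.

Their main comparison is the transductive Theorem 3. Up to a logarithm, its complexity term for MCF is $\lambda_{\rm nuc}\sqrt N/n$, where $\lambda_{\rm nuc}$ bounds the nuclear norm. Its term for NCF decays only as $n^{-1/2}$. Two upper bounds over norm balls cannot rank two learning methods, so three questions remain:

**1.** how large is the capacity of NCF when the embeddings are trained;

**2.** does the max-margin solution of MCF generalize better than its norm ball;

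**3.** for which numbers of users and items is one solution provably better?

Our contributions answer them in order.

**1.** We prove a margin bound for NCF that is linear in the product of the layer norms and decays as $1/n$ at zero training error. It shows that max-margin NCF is minimax optimal up to logarithms.

**2.** We improve the guarantee for max-margin MCF polynomially. The proof removes a group of users and uses the dual solution of the remaining problem to locate the item embeddings.

**3.** We give matching lower bounds that no tie-breaking rule can avoid. In particular, NCF can outperform MCF in the transductive setting on labels of rank three.

The table lists the resulting sample complexities, without logarithms.

| | From earlier norm bounds | This paper |
|---|---|---|
| Max-margin MCF | $\kappa M^{1/2}N$ | $\kappa^2N+\kappa^{4/3}MN^{1/3}$, tight for $\kappa\ge5$ |
| NCF with norm product $B$ | $B^2$ | $B\sqrt N$ |
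| Max-margin NCF | $\kappa^4N$ (using our Lemma A.2) | $\kappa^2N$, tight |

For example, when $\kappa$ is constant and $M=N^{2/3}$, the MCF bound drops from $N^{4/3}$ to $N$.

## 2. Related Work

Srebro & Shraibman (2005) bound the error of nuclear-norm balls under uniform sampling, and of max-norm balls under arbitrary sampling. For arbitrary sampling, Shamir & Shalev-Shwartz (2014) obtain the sample complexity $\lambda_{\rm nuc}\sqrt N$. To our knowledge this is the best previous distribution-free guarantee for the unweighted nuclear norm. Ledent & Alves (2024) extend it to Schatten quasi-norms. The recent optimal recovery theorems of Hariri (2026) and Yan et al. (2026) concern uniformly sampled entries.

Salakhutdinov & Srebro (2010) argue that square matrices may need $N^{4/3}$ non-uniform samples. In their example, the norm budget required by a large block suffices to shatter a disjoint small block. The max-margin problem separates over disjoint blocks, so our lower bounds need a different construction.

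For networks, treating the embeddings as an extra layer in the bound of Golowich et al. (2018) gives capacity quadratic in the norm product. We use their bound as an ingredient. Ledent & Alves (2024) and Ledent et al. (2025) gain from spectral decay by splitting a matrix into a leading part and a remainder, and our covering argument is related to that idea. Removing observations to gain independence is familiar from leave-one-out analyses of matrix completion (Ding & Chen, 2020). Our network construction uses the hyperplane rounding of Goemans & Williamson (1995).

## 3. Notations and Background

Let $M=|\mathcal U|\le N=|\mathcal I|$, with $N\ge3$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op},\|\cdot\|_F,\|\cdot\|_*$ for the usual matrix norms. The constants $C,c>0$ are absolute unless indicated, and may change from line to line.

Labels $y_{u,i}\in\{\pm1\}$ are fixed on a set $\Omega$ containing every pair that can occur. They have *margin complexity* at most $\kappa$ if there are vectors $a_u,b_i$ of norm at most one with
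$$y_{u,i}\langle a_u,b_i\rangle\ge1/\kappa\quad\text{on }\Omega .$$
Using coordinate vectors on one side shows that any labels on $k$ users, or on $k$ items, have margin complexity at most $\sqrt k$. We therefore take $1\le\kappa\le\sqrt M$. A sign matrix of rank $r$ has margin complexity at most $\sqrt r$ (Linial et al., 2007).

### 3.1 The two models and their max-margin solutions

Let $S$ be the set of training pairs. MCF predicts with $X=Z_UZ_I^\top$, where the rows of the factors are the embeddings $z_u,z_i$. A *max-margin MCF* is any minimizer $\hat X$ of
$$\min\|X\|_*\quad\text{s.t.}\quad y_{u,i}X_{u,i}\ge1\ \text{ on }S.\tag{1}$$
The matrix $(\kappa\langle a_u,b_i\rangle)$ is feasible, so $\|\hat X\|_*\le\kappa\sqrt{MN}$. This gives the earlier MCF entry in the table.

NCF of depth $q\ge2$ predicts with
$$f(u,i)=W_1\sigma\big(W_2\cdots\sigma(W_q(z_u+z_i))\big),$$
where $\sigma$ is the ReLU. All our results also hold when the embeddings are concatenated. Let $Z$ have all the embeddings as its columns, and put
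$$\theta=(Z,W_1,\dots,W_q),\qquad B(\theta)=\|Z\|_F\prod_j\|W_j\|_F .$$
A *max-margin NCF* is any global minimizer $\hat\theta$ of
$$\min|\theta|\quad\text{s.t.}\quad y_{u,i}f(u,i)\ge1\ \text{ on }S.\tag{2}$$
The *widths* are the embedding dimension and the hidden layer sizes.

### 3.2 Transductive and inductive settings

In the transductive setting, a fixed set $\mathcal D$ of pairs is split uniformly at random into $n$ training pairs and $\beta n$ test pairs. Then $\mathrm{Err}(f)$ is the fraction of test pairs with $yf\le0$. We let $P$ be uniform on $\mathcal D$ and set $\omega=(1+\beta)/\beta$.

In the inductive setting, $n$ pairs are drawn independently from an arbitrary distribution $P$. Then $\mathrm{Err}(f)=P(yf\le0)$ and $\omega=1$.

Theorems 1–3 hold in both settings. All proofs are in the appendix.

## 4. The Capacity of NCF with Trained Embeddings

**Remark 1.** The NCF bound in Theorem 3 of Xu et al. does not depend on $M$ or $N$, and it cannot hold uniformly over trained embeddings. Let $\mathcal D=\{(j,j):j\le M\}$ with positive labels. Take scalar embeddings $z_i=0$, with $z_u=1$ on training users and $z_u=-1$ on test users. The network $\sigma(x)-\sigma(-x)$ has training margin one and test error one, although all the norms in that bound are constants.

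The next theorem accounts for the embeddings and improves the decay in $n$.

**Theorem 1 (NCF margin bound).** *Fix $q$. With probability at least $1-\delta$, the following holds for all widths, all $\theta$ and all $\gamma>0$. If $\hat e$ is the fraction of the training sample with $yf<\gamma$, then*
$$\mathrm{Err}(f)\le\hat e+C\omega\big(\sqrt{\hat e\Delta}+\Delta\big),\qquad 
\Delta=\frac{\big(1+\sqrt{qN}\,B(\theta)/\gamma\big)\log^2N+\log(1/\delta)}{n}.$$

The complexity term now has the same form as the MCF term $\lambda_{\rm nuc}\sqrt N/(\gamma n)$. We next bound the norm that NCF needs.

**Theorem 2 (Max-margin NCF).**

*(a) If all widths are at least $C\kappa^2\log N$, then with probability at least $1-\delta$ every max-margin NCF satisfies*
$$\mathrm{Err}\le C_q\,\omega\,\frac{\kappa^2N\log^{5/2}N+\log(1/\delta)}{n}.$$

*(b) If all widths are at least $CM\log^3N$, then on every training set*
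$$B(\hat\theta)\le C_q\|\hat X\|_*\log^{7/2}N.$$

By part (b) and Theorem 1, max-margin NCF inherits the guarantee that Xu et al. give for max-margin MCF, up to logarithms, on every dataset.

## 5. The Max-Margin Solution of MCF

A fair comparison also needs the true rate for MCF. Define
$$D=\kappa^2N+\kappa^{4/3}MN^{1/3}.$$

**Theorem 3 (Max-margin MCF).** *With probability at least $1-\delta$, every max-margin MCF satisfies*
$$\mathrm{Err}(\hat X)\le C\omega\,\frac{D\log^3N+\log N\log(1/\delta)}{n}.$$

The proof uses optimality twice. First, the Lagrange multipliers of (1) form a matrix of operator norm at most $\kappa$. This bounds the fourth moments of the embedding lengths.

Second, removing $k$ users lowers the optimal value by at most $\kappa\sqrt{kN}$. The dual solution of the reduced problem then places the columns of $Z_I$ near a subspace of $\mathbb R^N$ of dimension at most $M$. This subspace is determined by the other users' data, so we can hold it fixed while bounding the errors of the removed users.

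## 6. Comparison for Transductive and Inductive Collaborative Filtering

Both terms of $D$ are necessary.

**Theorem 4 (Lower bounds).**

*(a) Let $n\ge\kappa^2N$. For every learner there is an inductive instance of margin complexity at most $\kappa$ on which its expected error is at least $c\kappa^2N/n$.*

*(b) Let $25\le\kappa^2\le cN/\log^3N$, $M\ge(\kappa N)^{2/3}$ and $n\ge CD\log N$. There is an inductive instance of margin complexity at most $\kappa$ on which, with probability at least $1-1/N$, every max-margin MCF has*
$$\mathrm{Err}(\hat X)\ge c\,\kappa^{4/3}MN^{1/3}/n.$$

*(c) Fix $\beta\in(0,1]$, let $N$ be large and let $M\ge N^{2/3}\log^2N$. There are a sign matrix with at most three distinct rows and a set $\mathcal D$ of size $\Theta_\beta(MN^{1/3}/\log^{11}N)$ with the following property. With probability at least $1-1/N$ over the split with $n=\lfloor|\mathcal D|/(1+\beta)\rfloor$, every max-margin MCF has $\mathrm{Err}(\hat X)\ge c_\beta/\log N$.*

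If $M<(\kappa N)^{2/3}$ or $\kappa^2>cN/\log^3N$, then $D\le C\kappa^2N\log N$ and part (a) applies. So the inductive rate $D/n$ is sharp up to logarithms for all $5\le\kappa\le\sqrt M$. Up to logarithms, the ratio of the two models' worst-case sample complexities is
$$\frac{\text{MCF}}{\text{NCF}}\asymp1+\frac{M}{(\kappa N)^{2/3}}.$$

Part (c) separates the models in the setting of Xu et al.'s Theorem 3. Its labels have $\kappa\le\sqrt3$. For $M=N$, max-margin NCF therefore has test error at most $N^{-1/3+o(1)}$, while max-margin MCF has test error at least $c_\beta/\log N$ on the same data. The mistakes counted in (b) and (c) have strictly wrong signs.

**Remark 2 (Exposure bias).** For any evaluation distribution $P'$ that is absolutely continuous with respect to $P$, Cauchy–Schwarz gives
$$P'(yf\le0)\le\sqrt{\big(1+\chi^2(P'\|P)\big)\,P(yf\le0)}.$$
Theorems 2 and 3 thus also cover the exposure shift studied in Theorems 4 and 5 of Xu et al.

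## 7. Summary, Scope and Limitation

Up to logarithms, max-margin NCF is minimax optimal at every aspect ratio. Max-margin MCF matches it exactly in the range $M\lesssim(\kappa N)^{2/3}$. The gap comes from the norm being minimized, since dot products with a max-norm constraint also attain sample complexity $\kappa^2N$ (Srebro & Shraibman, 2005).

Theorem 1 applies to any trained network. The results on (1) and (2) concern global minimizers and noise-free labels. General implicit-bias theory gives only KKT points (Lyu & Li, 2020), and we do not prove that gradient descent reaches the global minimizers. The transductive lower bound covers constant $\kappa$ only. The logarithmic factors are not optimized, and the separations are worst-case statements.

# Appendix

Sections A.1–A.3 prove the results of Sections 4–6. The known facts (F1)–(F6) are stated in A.4.

A class $\mathcal F$ *shatters* $E\subseteq\Omega$ if, for every $E'\subseteq E$, some $f\in\mathcal F$ has $yf\ge1$ on $E'$ and $yf\le0$ on $E\setminus E'$. Let $\dim\mathcal F$ be the largest size of a shattered set.

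## A.1 Material for Section 4

**Lemma A.1.** *The depth-$q$ networks with $B(\theta)\le B$, of arbitrary widths, have $\dim\le C\sqrt{qN}\,B$.*

*Proof.* Concatenation is addition of zero-padded embeddings, so we treat addition. For $e=(u,i)$, let $x_e\in\mathbb R^{M+N}$ be the indicator of $\{u,i\}$. The network input is $Zx_e$.

By homogeneity, assume $\|Z\|_F=1$. By polar decomposition, we may replace $Z$ with the square matrix $(Z^\top Z)^{1/2}$ without changing $f$ or increasing $\|W_q\|_F$.

For $\eta>0$, take the net $\mathcal Z$ from (F2), and choose $Z_0\in\mathcal Z$ with $\|Z-Z_0\|_{\rm op}\le\eta$. Then
$$W_qZx_e=\big[\,W_q,\ \ W_q(Z-Z_0)/\eta\,\big]\xi_e,\qquad \xi_e=\begin{pmatrix}Z_0x_e\\ \eta x_e\end{pmatrix}.$$
Thus $f$ belongs to the class $\mathcal G(Z_0)$ of depth-$q$ networks on the *fixed* inputs $\xi_e$ with norm product at most $\sqrt2B$.

Let $E$ be shattered, with $|E|=m\ge1$. Each user or item occurs in at most $N$ pairs of $E$, so
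$$\sum_{e\in E}|\xi_e|^2\le2N\|Z_0\|_F^2+2\eta^2m\le2N+2\eta^2m .$$
Let $\phi(t)=\min\{1,\max\{0,t\}\}$, let $\epsilon_e$ be independent uniform signs, and put
$$F_{Z_0}=\sup_{f\in\mathcal G(Z_0)}\sum_{e\in E}\epsilon_e\phi(y_ef(e)).$$
Contraction and (F3) give $\mathbb EF_{Z_0}\le C\sqrt q\,B\sqrt{N+\eta^2m}$. Changing one sign changes $F_{Z_0}$ by at most two. Shattering and (F5) now give
$$\frac m2\le\mathbb E\max_{Z_0}F_{Z_0}\le C\sqrt q\,B\sqrt{N+\eta^2m}+\frac{C\sqrt{mN}}{\eta}.$$
With $\eta=4C\sqrt{N/m}$, the last term is $m/4$ and the first is $O(\sqrt{qN}B)$. ∎

**Proof for Theorem 1.** For each integer $k\ge1$, apply Lemma A.1 and (F1) to the networks with $\sqrt{qN}B(\theta)\le k$. This gives a family $\mathcal H_k$ of sets with $\log|\mathcal H_k|\le Ck\log^2N$.

Let $\hat P(H)$ be the training frequency of $H$, and put $s_k=\log|\mathcal H_k|+k+\log(1/\delta)$. By (F6) and a union bound, with probability at least $1-\delta$, for all $k$ and all $H\in\mathcal H_k$,
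$$P(H)-\hat P(H)\le\sqrt{2\hat P(H)s_k/n}+2s_k/n .$$
In both settings, the test frequency of $H$ equals $\hat P(H)+\omega(P(H)-\hat P(H))$.

Given $f$ and $\gamma$, take $k=1+\lfloor\sqrt{qN}B(\theta)/\gamma\rfloor$. By (F1) applied to $f/\gamma$, some $H\in\mathcal H_k$ contains all errors of $f$ and has $\hat P(H)\le\hat e$. ∎

**Lemma A.2.** *Suppose labeled pairs on $k$ users and $l$ items have margin complexity at most $\kappa$. There is a depth-two NCF of widths $O(\kappa^2\log N)$ that has margin at least one on these pairs, vanishes outside the $k\times l$ rectangle, and satisfies $B\le C\kappa^2\sqrt{(k+l)\log N}$.*

*Proof.* Pad $a_u,b_i$ to unit length using fresh orthogonal coordinates. For independent standard Gaussian vectors $g_1,\dots,g_r$, put $s_{uj}=\operatorname{sign}\langle g_j,a_u\rangle$ and $t_{ij}=\operatorname{sign}\langle g_j,b_i\rangle$. Then
$$y_{u,i}\,\mathbb E s_{uj}t_{ij}=\tfrac2\pi\arcsin\big(y_{u,i}\langle a_u,b_i\rangle\big)\ge\tfrac{2}{\pi\kappa}.$$
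Take $r=\lceil41\kappa^2\log N\rceil$. Hoeffding's inequality and a union bound over at most $N^2$ pairs give an outcome for which $f(u,i)=\frac{\pi\kappa}{r}\sum_js_{uj}t_{ij}$ has margin at least one. Set $s_u=0$ and $t_i=0$ for all other users and items.

For $s,t\in\{0,\pm1\}$ we have $st=(|s+t|-|s-t|)/2$. Since $|x|=\sigma(x)+\sigma(-x)$, the embeddings $z_u=(s_u,s_u)$ and $z_i=(t_i,-t_i)$ compute $f$ with $4r$ hidden units. The norms are
$$\|Z\|_F^2=2r(k+l),\qquad\|W_2\|_F^2=4r,\qquad\|W_1\|_F^2=\pi^2\kappa^2/r .$$
Their product is $8\pi^2\kappa^2r(k+l)$. For concatenation, use $[W_2,W_2]$. ∎

**Proof for Theorem 2.** By the AM–GM inequality, $|\theta|^2\ge(q+1)B(\theta)^{2/(q+1)}$. Rescaling the layers attains equality without changing $f$. Hence $\hat\theta$ minimizes $B$ among feasible networks.

A depth-two network extends to depth $q$ by carrying $(\sigma(f),\sigma(-f))$ through the extra layers. This multiplies $B$ by at most $2^{q/2}$, so it suffices to construct depth-two networks.

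(a) Lemma A.2 gives $B(\hat\theta)\le C_q\kappa^2\sqrt{N\log N}$. Apply Theorem 1 with $\gamma=1$ and $\hat e=0$.

(b) Let $\tau=\|\hat X\|_*$ and factor $\hat X$ with $\|Z_U\|_F^2=\|Z_I\|_F^2=\tau$. Sort the users by decreasing $|z_u|$. For each power of two $k$, group those with ranks in $[k,2k)$. They satisfy $|z_u|^2\le\tau/k$. Group the items in the same way.

The margin complexity $\kappa'$ of the training pairs in block $(k,l)$ is at most both $\tau/\sqrt{kl}$ and $\sqrt{\min(k,l)}$. Therefore $\kappa'^2\le\tau/\sqrt{\max(k,l)}$. Lemma A.2 fits this block with norm product at most $B_0=C\tau\sqrt{\log N}$ and widths $O(M\log N)$.

Balance the three layer norms in each of these $J=O(\log^2N)$ networks, and place the networks side by side. Their sum is feasible, and its norm product is at most $J^{3/2}B_0$. ∎

## A.2 Material for Section 5

Let $\tau(S)$ be the value of (1). Equivalently, it is the minimum of $\frac12(\|Z_U\|_F^2+\|Z_I\|_F^2)$ over feasible factorizations in any dimension. Every solution of (1) has such an *optimal factorization*.

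By convex duality there is a *dual solution* $\Lambda=(\lambda_{u,i})\ge0$, supported on $S$, such that
$$\sum\lambda_{u,i}=\tau(S),\qquad\|\Gamma\|_{\rm op}\le1,\quad\text{where }\Gamma_{u,i}=\lambda_{u,i}y_{u,i}.$$

**Lemma A.3.** *Every optimal factorization and every dual solution satisfy $Z_U=\Gamma Z_I$ and $Z_I=\Gamma^\top Z_U$, and every constraint with $\lambda_{u,i}>0$ is tight. Moreover,*
$$|z_u|^2=\sum_i\lambda_{u,i},\qquad|z_i|^2=\sum_u\lambda_{u,i},\qquad\sum_u|z_u|^4\le\kappa^2N,\qquad\sum_i|z_i|^4\le\kappa^2M .$$

*Proof.* Feasibility gives $\langle\Gamma,Z_UZ_I^\top\rangle\ge\tau(S)$. Hence
$$0\le\|Z_U-\Gamma Z_I\|_F^2\le\|Z_U\|_F^2+\|Z_I\|_F^2-2\langle\Gamma,Z_UZ_I^\top\rangle\le0 .$$
This proves tightness and $Z_U=\Gamma Z_I$. Taking the inner product of row $u$ with $z_u$ gives the formula for $|z_u|^2$. The statements for items are symmetric.

For nonnegative vectors $s,t$,
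$$s^\top\Lambda t\le\kappa\sum_{u,i}\Gamma_{u,i}\langle s_ua_u,t_ib_i\rangle\le\kappa|s||t| .$$
Since $\Lambda$ is entrywise nonnegative, $\|\Lambda\|_{\rm op}\le\kappa$. The two sums of fourth powers equal $|\Lambda\mathbf 1|^2$ and $|\Lambda^\top\mathbf 1|^2$. ∎

For a nonempty set $A$ of users, let $S_{-A}=S\setminus(A\times\mathcal I)$. Choose a dual solution for $S_{-A}$ by a fixed rule, with signed matrix $\Gamma_{-A}$. Let $V_A\subseteq\mathbb R^N$ be the row space of $\Gamma_{-A}$. It has dimension at most $M$ and depends only on $S_{-A}$.

**Lemma A.4.** *Every optimal factorization for $S$ satisfies $\|Z_I-\Gamma_{-A}^\top Z_U\|_F^2\le2\kappa\sqrt{|A|N}$.*

*Proof.* Take a solution for $S_{-A}$ and set its rows in $A$ to zero, which does not increase its nuclear norm. Then fill those rows with $\kappa\langle a_u,b_i\rangle$. The result is feasible for $S$, so $\tau(S)\le\tau(S_{-A})+\kappa\sqrt{|A|N}$.

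The given factorization is feasible for $S_{-A}$. Therefore
$$\|Z_I-\Gamma_{-A}^\top Z_U\|_F^2\le2\tau(S)-2\langle\Gamma_{-A},Z_UZ_I^\top\rangle\le2\tau(S)-2\tau(S_{-A}).\qquad∎$$

Put $k=|A|$, $\rho^2=\kappa\sqrt{N/k}$ and $r^2=2\kappa\sqrt{kN}$. Let $\mathcal F_A$ consist of the predictors $\langle z_u,z_i\rangle$ on $A\times\mathcal I$, in any dimension, such that
$$\max_{u\in A}|z_u|\le\rho,\qquad\sum_i|z_i|^4\le\kappa^2M,\qquad\sum_j\operatorname{dist}(t^j,V_A)^2\le r^2,$$
where $t^j$ are the columns of $Z_I$.

**Lemma A.5.** $\dim\mathcal F_A\le CD$.

*Proof.* Let $E$ be shattered, with $|E|=m\ge1$, and let $g\in\mathbb R^E$ be standard Gaussian. Shattering and the symmetry of $g$ give
$$m/\sqrt{2\pi}\le\mathbb E\sup_{f\in\mathcal F_A}\sum_{e\in E}g_ef(e).\tag{A.1}$$

Put $v^2=\kappa\sqrt{mkM}$, and define a Euclidean seminorm on $\mathbb R^N$ by
$$\|t\|_\circ^2=v^{-2}\sum_{(u,i)\in E}t_i^2+r^{-2}\operatorname{dist}(t,V_A)^2 .$$
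Each item occurs in at most $k$ pairs of $E$. Cauchy–Schwarz gives $\sum_{(u,i)\in E}|z_i|^2\le(mk\sum_i|z_i|^4)^{1/2}\le v^2$. Hence $\sum_j\|t^j\|_\circ^2\le2$ for every member of $\mathcal F_A$.

For $s\in\mathbb R^A$, define
$$L_st=(s_ut_i)_{(u,i)\in E},\qquad F(s)=\sup_{\|t\|_\circ\le1}\langle g,L_st\rangle .$$
The map $L_s$ vanishes on the kernel of the seminorm, so $F(s)^2$ is a positive semidefinite quadratic form in $s$. Let $s^j$ be the columns of the user factor. Cauchy–Schwarz and (F4) give
$$\sum_{e\in E}g_ef(e)=\sum_j\langle g,L_{s^j}t^j\rangle\le\sqrt2\Big(\sum_jF(s^j)^2\Big)^{1/2}\le\sqrt\pi\,\rho\max_{s\in\{\pm1\}^A}F(s).\tag{A.2}$$

Fix a sign vector $s$, and let $\Pi_s$ be the orthogonal projection of $\mathbb R^E$ onto $L_sV_A$. Its rank is at most $M$. If $\|t\|_\circ\le1$, then $|L_st|\le v$, and the component $t^\perp$ orthogonal to $V_A$ has length at most $r$. Thus
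$$\langle g,L_st\rangle=\langle\Pi_sg,L_st\rangle+\langle(I-\Pi_s)g,L_st^\perp\rangle\le v|\Pi_sg|+r|L_s^\top(I-\Pi_s)g| .$$
Since $\|L_s\|_F=\sqrt m$, we get $\mathbb EF(s)\le v\sqrt M+r\sqrt m$.

Each $F(s)$ is $v$-Lipschitz in $g$, and there are $2^k\le2^M$ sign vectors. By (F5), $\mathbb E\max_sF(s)\le Cv\sqrt M+r\sqrt m$. Combining this with (A.1) and (A.2),
$$m\le C\rho\big(v\sqrt M+r\sqrt m\big)\le C\big(\kappa M^{3/4}N^{1/4}m^{1/4}+\kappa\sqrt{Nm}\big).$$
If the first term is larger, then $m\le C\kappa^{4/3}MN^{1/3}$. Otherwise $m\le C\kappa^2N$. ∎

**Proof for Theorem 3.** Put $\varepsilon=C(D\log^2N+\log(1/\delta))/n$. For each $A$, Lemma A.5 and (F1) give a family $\mathcal H_A$ of subsets of $A\times\mathcal I$. It is determined by $S_{-A}$, and $\log|\mathcal H_A|=O(D\log^2N)$.

We claim that with probability at least $1-\delta$, for all $A$, every $H\in\mathcal H_A$ disjoint from $S$ has $P(H)<\varepsilon$.

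Fix $A$ and let $p_A=P(A\times\mathcal I)$. We may assume $p_A\ge\varepsilon$. By (F6), the number $n_A$ of training draws in $A\times\mathcal I$ is at least $np_A/2$, except with probability $e^{-n\varepsilon/8}$.

Condition on the draws outside $A\times\mathcal I$. This fixes $n_A$ and $\mathcal H_A$. The other draws form a sample from $P(\cdot\mid A\times\mathcal I)$, with or without replacement according to the setting. When $n_A\ge np_A/2$, they miss a given $H$ with $P(H)\ge\varepsilon$ with probability at most $(1-\varepsilon/p_A)^{n_A}\le e^{-n\varepsilon/2}$. A union bound over $H$ and over the at most $2^M\le2^D$ sets $A$ proves the claim.

Now take an optimal factorization of any solution $\hat X$. Sort the users by decreasing $|z_u|$, and let $A$ be the group with ranks in $[2^j,2^{j+1})$. For $u\in A$, Lemma A.3 gives $|z_u|^4\le\kappa^2N/2^j\le\kappa^2N/|A|$. Together with Lemmas A.3 and A.4, this places the restriction of $\hat X$ to $A\times\mathcal I$ in $\mathcal F_A$.

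Its errors on $A\times\mathcal I$ therefore lie in some $H\in\mathcal H_A$ on which $y\hat X<1$. This $H$ is disjoint from $S$, so $P(H)<\varepsilon$. Summing over the groups gives $P(y\hat X\le0)\le(1+\log_2M)\varepsilon$. There are no training errors, so $\mathrm{Err}(\hat X)=\omega P(y\hat X\le0)$. ∎

## A.3 Material for Section 6

**Proof for Theorem 4(a).** Put independent uniform labels on $k=\lfloor\kappa^2\rfloor$ users and all the items. Their margin complexity is at most $\kappa$. Give every pair but one the mass $1/(2n)$, and give the remaining mass to that pair.

Each light pair is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$. The average error is at least $(kN-1)/(8n)$, and some fixed labeling attains this. ∎

In (b) and (c) we divide the pairs into *anchors* and *probes*. The anchors form components with disjoint users and items. Both proofs rest on the following observation.

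> **(∗)** Suppose some optimal factorization for the training anchors alone also satisfies the training probes. Then every optimal factorization for the full training set is optimal on each anchor component.

Indeed, the two problems then have the same value, and the objective is a sum over the components.

**Proof for Theorem 4(b).**

*The instance.* Let $h$ be the largest power of two with $18h\le\kappa^2$, and let $H$ be an $h\times h$ Hadamard matrix. For an absolute integer $K$ chosen below, put
$$g=\lfloor(N/(Kh))^{1/3}\rfloor,\qquad k=gh,\qquad J=\lfloor M/(2h)\rfloor .$$
If $c$ in the hypothesis is small enough, then $g\ge C\log N$ and $k\le M/2$.

The *heavy* component has users $[g]\times[h]$. Its matrix $Y_1$ consists of the column blocks $(e_a-e_b)\otimes H$ for $a<b$, each repeated $Kg$ times. The nonzero entries are its anchors and their labels. It uses at most $N/2$ items, and
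$$Y_1Y_1^\top=R^2\Pi,\qquad\Pi=(I_g-\mathbf 1\mathbf 1^\top/g)\otimes I_h,\qquad R=g\sqrt{Kh}.$$
There are also $J$ *light* components, each an $h\times h$ block labeled by $H$. The probes are all pairs of a heavy user and a light item. Their number is $m=kJh\asymp\kappa^{4/3}MN^{1/3}$.

Every pair other than an anchor has label $+1$. Let $w_i$ be column $i$ of the zero-filled matrix of all anchors. The vectors $(e_u,1)$ and $(2w_i,1)$ realize all labels with margin one, and their squared norms are at most $2$ and $8h+1$. So the margin complexity is at most $\kappa$.

Give each probe mass $1/(8n)$, and spread the rest evenly over the anchors. There are at most $D$ probes and at most $D$ anchors. Since $n\ge CD\log N$, all anchors are observed with probability at least $1-N^{-2}$.

*The anchor solutions.* Suppose a component's zero-filled matrix $Y_0$ has $s$ nonzero entries and all its nonzero singular values equal $R_0$. Then $\|Y_0\|_*=s/R_0$, and $\Gamma=Y_0/R_0$ is dual feasible with the same value. So $Y_0$ and $\Gamma$ are optimal. By Lemma A.3, all anchor constraints are tight in every optimum.

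For a light component, Lemma A.3 gives $|z_i|^2=\sqrt h$.

For the heavy component, let $G$ be the Gram matrix of its users, with $h\times h$ blocks $G_{ab}$. Lemma A.3 gives $G=\Pi G\Pi$, and shows that $GY_1$ agrees with $RY_1$ on the anchors. These identities imply $\sum_bG_{ab}=0$ and $G_{aa}-G_{ab}=RI$ for $a\ne b$. Hence $G=R\Pi$ in every optimum.

*The probes cost nothing.* Couple the sample with samples of sizes Poisson$(n/2)$ and Poisson$(2n)$, so that it lies between them with probability $1-e^{-\Omega(n)}$. In a Poisson sample, distinct pairs are observed independently. The smaller sample contains each probe with probability $1-e^{-1/16}>0.06$, so with probability $1-e^{-\Omega(m)}$ it contains at least $m/20$ distinct probes.

Let $\xi_j\in\{0,1\}^{k\times h}$ indicate the probes of light component $j$ in the larger sample. Its entries are independent with a common mean at most $1/4$. Put $T_j=2\Pi\xi_j=2\Pi(\xi_j-\mathbb E\xi_j)$. Since $g\ge C\log N$, Hoeffding's inequality and (F6) give the following for all $j$, with probability at least $1-N^{-2}$:

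- Every average of $\xi_j$ over the index in $[g]$ is at most $1/2$. Hence $T_j\ge1$ at every observed probe.
- $\|T_j\|_{\rm op}^2\le C_0k$, where $C_0$ is absolute.

Choose $K\ge C_0^2$, so that $C_0k\le R\sqrt h$. Give the heavy users the embeddings $[\sqrt R\,\Pi,0]$ and the heavy items $[Y_1^\top/\sqrt R,0]$. Give the items of light component $j$ the embeddings
$$Z_j=\Big[\,T_j^\top/\sqrt R,\ \ \big(\sqrt h\,I-T_j^\top T_j/R\big)^{1/2}\Big],$$
and give its users $HZ_j/\sqrt h$. Since $Z_jZ_j^\top=\sqrt h\,I$, this factorization is optimal on each component. Its probe scores are $T_j$, so (∗) applies.

*Counting the errors.* In every optimum, $G=R\Pi$ and each light item has $|z_i|^2=\sqrt h$. The probe scores of each light item therefore sum to zero, and their squares sum to at most $R\sqrt h=\sqrt Kk$.

At least $m/20$ probes have score at least one, so the negative probe scores sum to at most $-m/20$. Their squares sum to at most $\sqrt Km$. By Cauchy–Schwarz, at least $m/(400\sqrt K)$ probes have negative scores. Each has mass $1/(8n)$. ∎

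A random split deletes some anchors, so part (c) needs components that tolerate deletion.

**Proof for Theorem 4(c).** Constants here may depend on $\beta$, and $o(1)$ refers to $N\to\infty$.

*The instance.* Let $\ell=\lceil C\log N\rceil$, and choose an odd $\nu$ with $\ell\le2^\nu\le4\ell$. Put
$$L=\lfloor N^{2/3}\rfloor,\qquad T=\lfloor N^{1/3}/\log^{11}N\rfloor,\qquad J=\lfloor M/(2\ell)\rfloor .$$
Take $T$ complete binary trees of depth $\nu$ whose nodes are users. A parent and its two children form a *triangle*. The anchors are as follows.

- Each node has $\ell L$ private items, with label $+1$.
- Each side $\{a,b\}$ of a triangle has $L$ items, labeled $+1$ for $a$ and $-1$ for $b$.
- Each of $J$ further *probe items* has $\ell$ private users, with label $+1$.

The probes join every probe item to every root and every leaf, with label $+1$. Let $\mathcal D$ consist of the anchors and probes. For large $N$ this uses at most $M$ users and $N$ items, and $|\mathcal D|\asymp TJ\ell\asymp MN^{1/3}/\log^{11}N$.

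Color the users with three colors so that every triangle uses all three. Extend the labels of an item on side $\{a,b\}$ by $+1$ on the color of $a$ and $-1$ on the other colors. Label all other items $+1$ throughout. The resulting matrix has at most three distinct rows.

*The split.* Let $p=n/|\mathcal D|$. With probability at least $1-1/N$, all of the following hold.

1. Each node $a$ has $t_a=(1+o(1))p\ell L$ anchor items whose only training pair is with $a$.
2. Each side has $L_{ab}=(1+o(1))p^2L$ items with both pairs in training.
3. Each probe item has a private user in training.
4. For each probe item and each tree, the leaf probes include a training pair and a test pair.

To see this, first keep pairs independently with probability $p$. By Chernoff and union bounds, these events fail with probability at most $N^{-4}$. Conditioning on exactly $n$ pairs being kept multiplies this by at most $|\mathcal D|+1$, because $n$ is a mode of the binomial distribution.

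*The anchor solutions.* Consider any optimal factorization for the training anchors of one tree. Each item has the shortest embedding that meets its constraints. Its squared length is $|z_a|^{-2}$ if it has one training pair. If it has two, its squared length is
$$\psi(z_a,z_b)=\operatorname{dist}\big(0,[z_a,-z_b]\big)^{-2}.$$
Call $\sum L_{ab}\psi(z_a,z_b)$, summed over the three sides, the *cost* of a triangle.

Any Gram matrices for the triangles that agree on shared lengths can be realized together. Going down the tree, place the children's components orthogonal to their parent in fresh coordinates. Consequently, the angles of each triangle minimize its own cost for the given lengths.

Put $R=\sqrt{p\ell L}$. Lemma A.3 gives $|z_a|^2=t_a/|z_a|^2+\rho_a$, where $\rho_a\ge0$ is at most the cost of the one or two triangles containing $a$. Thus $|z_a|^2\ge\sqrt{t_a}$. Comparison with three orthogonal vectors now bounds each triangle's cost by $O(L/R)=o(R)$. Hence $|z_a|^2=(1+o(1))R$ for all nodes.

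For unit vectors with cosine $x$, we have $\psi=2/(1-x)$. The three cosines of a triangle sum to at least $-3/2$. By strict convexity and monotonicity, $\sum2/(1-x)$ is uniquely minimized when all three equal $-1/2$. The function $\psi$ is continuous with values in $(0,\infty]$. By compactness, all optimal triangles therefore have cosines $-1/2+o(1)$, uniformly.

Near this configuration, in terms of the Gram matrix $G$,
$$\psi(z_a,z_b)=\frac{G_{aa}+G_{bb}+2G_{ab}}{G_{aa}G_{bb}-G_{ab}^2},$$
which is strictly increasing in $G_{ab}$. If a triangle's Gram matrix were nonsingular, decreasing $G_{ab}$ slightly would lower its cost. So it is singular, with a kernel vector close to $(1,1,1)$. For a parent $v$ with children $v',v''$, this gives
$$z_v+\alpha_v'z_{v'}+\alpha_v''z_{v''}=0,\qquad\alpha_v',\alpha_v''\in[1/2,2].\tag{A.3}$$
Since $\nu$ is odd, iterating gives
$$z_{\rm root}+\sum_{w\text{ leaf}}c_wz_w=0,\qquad c_w\in[2^{-\nu},2^\nu].\tag{A.4}$$

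A probe item with $t\ge1$ private training users contributes $|z_i|^2+t/|z_i|^2$ to twice the objective. Its optimal squared length is $\sqrt t\ge1$, and its direction is arbitrary.

*The probes cost nothing.* Realize an optimum for each tree using fresh coordinates, with different trees in orthogonal spaces. Each triangle adds one new unit direction $e_v$, and
$$z_{v'}=\mu_vz_v+\zeta_ve_v,\qquad|\mu_v|\le1,\quad\zeta_v\ge\sqrt R/2 .$$

Fix a probe item and a tree, and choose a leaf $w_0$ whose probe is a test pair. Prescribe scores $x_w=1$ at all other leaves, and $x_{w_0}=-(1+\sum_{w\ne w_0}c_w)/c_{w_0}$. Extend the scores upward by the relations (A.3). Then $x_{\rm root}=1$, and all scores are at most $2\cdot32^\nu$ in absolute value.

By induction down the tree, the vector
$$\frac{z_{\rm root}}{|z_{\rm root}|^2}+\sum_v\frac{x_{v'}-\mu_vx_v}{\zeta_v}\,e_v$$
has inner product $x_w$ with every $z_w$. Its squared length is $O(2^{11\nu}/R)$.

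Add these vectors over the $T$ trees. The sum has squared length $O(T\ell^{11}/R)=o(1)$, and it satisfies all training probes of the item. Pad it in a fresh coordinate to the item's optimal length, and align the private training users with it. This shows that (∗) applies.

*Counting the errors.* By (∗), every optimum satisfies a relation (A.4) in each tree. Take its inner product with the embedding of a probe item. Some training leaf has score at least one, so another leaf or the root has a negative score. That probe must be a test pair. There are thus at least $TJ$ mistakes among $O(TJ\ell)$ test pairs. ∎

## A.4 Auxiliary Lemmas

**(F1)** (Alon et al., 2021.) A partial concept class of VC dimension at most $d\ge1$ on $s\ge2$ points has a family of $s^{O(d\log s)}$ total concepts that contains an extension of each of its members. In our notation, if $\dim\mathcal F\le d$, there is a family $\mathcal H$ with $\log|\mathcal H|\le Cd\log^2N$ such that each $f\in\mathcal F$ has some $H\in\mathcal H$ with
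$$\{yf\le0\}\subseteq H\subseteq\{yf<1\}.$$

**(F2)** (Dual Sudakov inequality; Ledoux & Talagrand, 1991, Section 3.3.) For any norm, the Euclidean unit ball contains an $\eta$-net in that norm of log-cardinality at most $C(\mathbb E\|g\|)^2/\eta^2$, where $g$ is standard Gaussian. Hence the Frobenius unit ball of $(M+N)\times(M+N)$ matrices contains an operator-norm $\eta$-net $\mathcal Z$ with $\log|\mathcal Z|\le CN/\eta^2$.

**(F3)** (Golowich et al., 2018, Theorem 1.) For bias-free depth-$q$ ReLU networks whose Frobenius norms have product at most $B$, and for fixed inputs $\xi_e$,
$$\mathbb E\sup_f\sum_e\epsilon_ef(\xi_e)\le\big(1+\sqrt{2q\log2}\big)B\Big(\sum_e|\xi_e|^2\Big)^{1/2}.$$

**(F4)** (Little Grothendieck inequality; see Nesterov, 1998.) If $K$ is positive semidefinite and all $|z_u|\le\rho$, then
$$\sum_{u,u'}K_{uu'}\langle z_u,z_{u'}\rangle\le\frac\pi2\rho^2\max_{s_u=\pm1}s^\top Ks .$$

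**(F5)** (Sub-Gaussian maximal inequality.) If $F_1,\dots,F_J$ are $v$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_jF_j\le\max_j\mathbb EF_j+v\sqrt{2\log J}$. The same holds with $v=\sqrt m$ for functions of $m$ independent signs that change by at most two when one sign changes.

**(F6)** (Hoeffding, 1963; Vershynin, 2018, Theorem 4.4.5.) For a fixed set $H$, sampling with or without replacement gives $\hat P(H)\ge P(H)-\sqrt{2P(H)s/n}$ with probability at least $1-e^{-s}$. Also, a $k\times h$ matrix with $h\le k$ and independent centered entries in $[-1,1]$ has operator norm at most $C\sqrt k$ with probability at least $1-2e^{-k}$.
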